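\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[The exact mixing rate under condition $D'$]
{The exact strong mixing rate for joint functional convergence of heavy-tailed partial sums and maxima under condition $D'$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider strictly stationary sequences that satisfy the local dependence condition $D'$ and have a regularly varying marginal law of index $\alpha\in[1,2)$. For each such law we determine exactly which strong mixing rates force the partial sums and maxima to have the same joint functional limit as in the i.i.d.~case. No assumption on small values is made. For tails asymptotic to a multiple of $x^{-\alpha}$, the rate has to be $o(k^{-2(\alpha-1)})$ if $\alpha>1$ and $o((\log k)^{-2})$ if $\alpha=1$. For every rate that violates our criterion we construct a sequence, mixing at that rate and satisfying $D'$, whose partial sums are attracted to no nondegenerate law. Under $\rho$--mixing and $D'$ no rate is needed. We also find the exact rates for negligibility of small values when extremes may cluster but the numbers of exceedances have bounded moments of order $q>\alpha$, and we give an application to moving averages with random coefficients.
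\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

For i.i.d.~regularly varying random variables with index $\alpha\in(0,2)$, the partial sums and maxima converge jointly, in the Skorokhod $J_{1}$ topology, to a stable L\'{e}vy process and the extremal process of its jumps, see Chow and Teugels~\cite{ChTe79} and Resnick~\cite{Re07}. The extremes of a strongly mixing sequence behave as in the i.i.d.~case under the local dependence condition $D'$. If $\alpha<1$, the same is then true for the sums, as shown by Davis~\cite{Da83}. If $\alpha\geq1$, the small summands are no longer negligible in absolute value, and Davis had to assume a further covariance condition $D''$ to make them cancel.

A hypothesis of this kind, the vanishing small values condition, appears throughout the theory, see Durrett and Resnick~\cite{DuRe78}, Davis and Hsing~\cite{DaHs95} and Basrak et al.~\cite{BKS}. Tyran-Kami\'{n}ska~\cite{Ty10} proved that it is necessary for $J_{1}$ convergence to the i.i.d.~limit, and verified it for $\rho$--mixing sequences with $\sum_{j}\rho(2^{j})<\infty$. For convergence at a fixed time, Bartkiewicz et al.~\cite{BJMW} replaced it by an anticlustering condition on partial sums, which Mikosch and Wintenberger~\cite{MiWi14} verified for Markov chains with a drift condition. More recently, Krizmani\'{c}~\cite{Kr22} obtained joint functional convergence of sums and maxima for moving averages with random coefficients, whose innovations are strongly mixing and satisfy $D'$. For $\alpha\geq1$ that theorem assumes the small values condition and also a maximal moment bound.

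In this paper we determine when such assumptions are consequences of $D'$ and the speed of mixing. In the finite variance central limit theorem, the balance between the marginal law and the strong mixing rate is described by the condition of Doukhan, Massart and Rio~\cite{DMR}, whose sharpness was studied further by Bradley~\cite{Br97}. We obtain a counterpart of this condition for stable limits.

Let us fix the setting. Throughout, $(Z_{i})_{i\in\mathbb{Z}}$ is a strictly stationary sequence whose marginal law $F$ satisfies
\begin{equation}\label{e:regvar}
\Pr(|Z_{1}|>x)=x^{-\alpha}L(x),\qquad \lim_{x\to\infty}\frac{\Pr(Z_{1}>x)}{\Pr(|Z_{1}|>x)}=p=1-r,
\end{equation}
with $\alpha\in[1,2)$ and $L$ slowly varying. Put
$$a(x)=1\vee\inf\{z\geq0:\Pr(|Z_{1}|>z)\leq1/x\},\qquad x\geq1,$$
and $a_{n}=a(n)$. Then $n\Pr(|Z_{1}|>a_{n})$ is at most $1$ and tends to $1$. Condition $D'$ requires that
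\begin{equation}\label{e:Dprime}
\lim_{k\to\infty}\limsup_{n\to\infty}\,n\sum_{i=1}^{\floor{n/k}}\Pr(|Z_{0}|>xa_{n},\,|Z_{i}|>xa_{n})=0\qquad\textrm{for all } x>0.
\end{equation}
With $\cF_{k}=\sigma(Z_{i}:i\leq k)$ and $\cF^{k}=\sigma(Z_{i}:i\geq k)$, the mixing coefficients are
\begin{align*}
\alpha_{Z}(k)&=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:A\in\cF_{0},\ B\in\cF^{k}\},\\
\rho_{Z}(k)&=\sup\{|\mathrm{corr}(f,g)|:f\in L^{2}(\cF_{0}),\ g\in L^{2}(\cF^{k})\}.
\end{align*}
For $u\in(0,1]$ let
$$\Psi_{n}(u)=\frac{1}{a_{n}}\max_{1\leq k\leq n}\bigg|\sum_{i=1}^{k}\Big(Z_{i}1_{\{|Z_{i}|\leq ua_{n}\}}-\E Z_{i}1_{\{|Z_{i}|\leq ua_{n}\}}\Big)\bigg|.$$
The vanishing small values condition is
\begin{equation}\label{e:vsv}
\lim_{u\downarrow0}\limsup_{n\to\infty}\Pr(\Psi_{n}(u)>x)=0\qquad\textrm{for all } x>0.
\end{equation}

Let $b_{n}=\E Z_{1}1_{\{|Z_{1}|\leq a_{n}\}}$ and
$$V_{n}(t)=\frac{1}{a_{n}}\sum_{i=1}^{\floor{nt}}(Z_{i}-b_{n}),\qquad M_{n}(t)=\frac{1}{a_{n}}\bigvee_{i=1}^{\floor{nt}\vee1}Z_{i},\qquad t\in[0,1].$$
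Let $\mathcal{N}=\sum_{i}\delta_{(t_{i},x_{i})}$ be a Poisson process on $[0,1]\times(\mathbb{R}\setminus\{0\})$ with intensity $Leb\times\mu$, where $\mu(\rmd x)=(p1_{\{x>0\}}+r1_{\{x<0\}})\alpha|x|^{-\alpha-1}\rmd x$, and define
\begin{equation}\label{e:limit}
V(t)=\lim_{u\downarrow0}\bigg(\sum_{t_{i}\leq t}x_{i}1_{\{|x_{i}|>u\}}-t\int_{u<|x|\leq1}x\,\mu(\rmd x)\bigg),\qquad M^{\pm}(t)=\bigvee_{t_{i}\leq t}x_{i}^{\pm}.
\end{equation}
The limit exists a.s.~uniformly in $t$, and $V$ is an $\alpha$--stable L\'{e}vy process with characteristic triple $(0,\mu,0)$. The relation we are interested in is
\begin{equation}\label{e:FLT}
(V_{n},M_{n})\dto(V,M^{+})\qquad\textrm{in } D([0,1],\mathbb{R}^{2})\textrm{ with the } J_{1}\textrm{ topology}.
\end{equation}

By a \emph{rate} we mean a nonincreasing sequence $(\varepsilon_{k})_{k\geq1}$ in $(0,1]$ that tends to zero. For $k,y\geq1$, $\varepsilon\in(0,1]$ and $q\in(\alpha,\infty)$ put
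\begin{equation}\label{e:GR}
G(k,y)=y\int_{y}^{\infty}\frac{a(x\wedge k)}{x^{2}}\,\rmd x,\qquad R_{q}(k,\varepsilon)=\frac{k\,G(k,\varepsilon^{-1/q})}{a(k/\varepsilon)}.
\end{equation}
Our main result, Theorem~\ref{t:main}, says that \eqref{e:FLT} holds for every sequence with marginal law $F$ that satisfies $D'$ and $\alpha_{Z}(k)\leq\varepsilon_{k}$ if and only if
\begin{equation}\label{e:R2}
\lim_{k\to\infty}R_{2}(k,\varepsilon_{k})=0.
\end{equation}
If $L$ has a finite positive limit, \eqref{e:R2} is equivalent to
\begin{equation}\label{e:explicit}
\varepsilon_{k}=\left\{\begin{array}{ll}
o\big(k^{-2(\alpha-1)}\big), & \quad\alpha\in(1,2),\\[0.4em]
o\big((\log k)^{-2}\big), & \quad\alpha=1.
\end{array}\right.
\end{equation}
For arbitrary $L$ it holds whenever $\varepsilon_{k}=O(k^{-\gamma})$ for some $\gamma>2(\alpha-1)$. In particular, $D'$ and $\alpha_{Z}(k)=O(k^{-2})$ imply \eqref{e:FLT} for every $F$ as in \eqref{e:regvar}. If \eqref{e:R2} fails, there is a sequence in the class whose partial sums have no nondegenerate limit under any centering and any normalization tending to infinity. Thus $o$ cannot be replaced by $O$ in \eqref{e:explicit}. The necessity concerns the whole class; an individual sequence may mix more slowly and still satisfy \eqref{e:FLT}.

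The criterion can be explained informally as follows. A mixing coefficient of size $\varepsilon$ at lag $k$ leaves room for bursts of length $k$ that occur once in $k/\varepsilon$ steps. Condition $D'$ bounds the second moment of the number of exceedances, and this permits a burst to be filled with values from the upper $\sqrt{\varepsilon}$--fraction of $F$. The mean of such a value, truncated at $a_{k}$, is of order $G(k,\varepsilon^{-1/2})$. So $R_{2}$ compares the sum over one burst with the largest observation between two bursts. In the proof we apply $D'$ to every level $a_{m}$ below $a_{n}$, on blocks of length $m$. In this way a condition on extremes gives information about small values.

The same method has three further consequences. First, $D'$ and $\rho_{Z}(k)\to0$ imply \eqref{e:FLT} with no rate at all (Theorem~\ref{t:rho}). For comparison, a $\rho$--mixing rate cannot be dispensed with in the central limit theorem when only second moments are assumed (Bradley~\cite{Br87}). Second, $D'$ can be replaced by a bound on the $q$--th moment of the number of exceedances, $q>\alpha$, which allows clusters of extremes. The exact condition for \eqref{e:vsv} is then $R_{q}(k,\varepsilon_{k})\to0$, while for $q=\alpha$ no rate suffices (Theorem~\ref{t:cluster}). Third, under \eqref{e:R2} or $\rho$--mixing, both assumptions on truncated sums can be removed from the theorem of Krizmani\'{c}~\cite{Kr22} (Theorem~\ref{t:MA}).

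Section~\ref{S:rate} collects properties of the functions in \eqref{e:GR}. In Section~\ref{S:small} we estimate sums of small values, and in Section~\ref{S:bursts} we construct the counterexamples. The limit theorems are stated and proved in Section~\ref{S:main}, and Section~\ref{S:MA} deals with moving averages.

\section{Quantiles and the rate condition}\label{S:rate}

We write $K$ for finite positive constants that may change from line to line, $f\asymp g$ if $K^{-1}g\leq f\leq Kg$, and $\cD=\{1,2,4,\ldots\}$. The function $a$ is nondecreasing, at least $1$, and regularly varying with index $1/\alpha$. By Potter's theorem (Bingham et al.~\cite{BGT}, Theorem 1.5.6), for every $\eta>0$ there is $K$ such that
\begin{equation}\label{e:Potter}
K^{-1}(y/x)^{1/\alpha-\eta}\leq\frac{a(y)}{a(x)}\leq K(y/x)^{1/\alpha+\eta},\qquad1\leq x\leq y.
\end{equation}

\begin{lem}\label{l:G}
Let $q>\alpha$.
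\begin{itemize}
\item[(i)] $G$ is nondecreasing in both arguments and $G(k,y)/y$ is nonincreasing in $y$. Moreover $a(y\wedge k)\leq G(k,y)\leq a(k)$ and $G(2k,y)\leq KG(k,y)$.
\item[(ii)] $R_{q}(k,\varepsilon')\leq KR_{q}(k,\varepsilon)$ for $0<\varepsilon'\leq\varepsilon\leq1$.
\item[(iii)] $\sum_{m\in\cD,\,m\leq k}a_{m}\min(1,y/m)\leq KG(k,y)$.
\item[(iv)] For every $c>0$, $R_{q}(k,\varepsilon)\to0$ as $k\to\infty$, uniformly in $\varepsilon\leq ck^{-q}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{e:GR}, the formula $G(k,y)=\int_{1}^{\infty}a((ty)\wedge k)t^{-2}\,\rmd t$ and the bound $a(2x)\leq Ka(x)$. When $\varepsilon$ is replaced by $\varepsilon'$, the numerator of $R_{q}$ is multiplied by at most $(\varepsilon/\varepsilon')^{1/q}$, by (i), and the denominator by at least $K^{-1}(\varepsilon/\varepsilon')^{1/q}$, by \eqref{e:Potter}. This gives (ii).

In (iii), the terms with $m\leq y$ add up to at most $Ka(y\wedge k)$ by \eqref{e:Potter}. For $y<m\leq k$ we have $ya_{m}/m\leq2y\int_{m}^{2m}a(x\wedge k)x^{-2}\,\rmd x$, so these terms add up to at most $2G(k,y)$. In (iv), $R_{q}(k,\varepsilon)\leq ka(k)/a(k^{1+q}/c)$ for large $k$, and this bound is regularly varying with index $1-q/\alpha<0$.
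\end{proof}

\begin{lem}\label{l:explicit}
Let $q>\alpha$, $q'=q/(q-1)$, and let $(\varepsilon_{k})$ be a rate. If $L$ has a finite positive limit, then $R_{q}(k,\varepsilon_{k})\to0$ is equivalent to $\varepsilon_{k}=o(k^{-(\alpha-1)q'})$ for $\alpha>1$, and to $\varepsilon_{k}=o((\log k)^{-q'})$ for $\alpha=1$. For arbitrary $L$, it holds if $\varepsilon_{k}=O(k^{-\gamma})$ for some $\gamma>(\alpha-1)q'$.
\end{lem}

\begin{proof}
Along the indices with $\varepsilon_{k}\leq k^{-q}$ we have $R_{q}(k,\varepsilon_{k})\to0$ by Lemma~\ref{l:G}(iv), and both $o$--conditions hold since $q>(\alpha-1)q'$. So we only need to consider indices with $y:=\varepsilon_{k}^{-1/q}<k$.

If $L$ has a finite positive limit, then $a(x)\asymp x^{1/\alpha}$. For $\alpha>1$ we get $G(k,y)\asymp y^{1/\alpha}$ and
$$R_{q}(k,\varepsilon_{k})\asymp\big(k^{\alpha-1}\varepsilon_{k}^{1/q'}\big)^{1/\alpha}.$$
For $\alpha=1$ we get $G(k,y)\asymp y(1+\log(k/y))$ and
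$$R_{q}(k,\varepsilon_{k})\asymp\varepsilon_{k}^{1/q'}\big(1+\log k+q^{-1}\log\varepsilon_{k}\big)=\varepsilon_{k}^{1/q'}\log k+o(1).$$
For arbitrary $L$, only values $a(x)$ with $x\leq k^{1+q}$ enter $R_{q}(k,\varepsilon_{k})$. By \eqref{e:Potter}, for every $\eta>0$ the last two displays therefore remain valid as upper bounds after multiplication by $k^{\eta}$. This gives the last claim.
\end{proof}

\section{Numbers of exceedances and sums of small values}\label{S:small}

Let $T_{n}=\sum_{i=1}^{n}1_{\{|Z_{i}|>a_{n}\}}$. We say that \emph{condition $E_{q}$} holds if
\begin{equation}\label{e:Eq}
\sup_{n\geq1}\E T_{n}^{q}<\infty.
\end{equation}

\begin{lem}\label{l:E2}
Condition $D'$ implies $E_{2}$.
\end{lem}

\begin{proof}
Fix $k$ for which the upper limit in \eqref{e:Dprime}, with $x=1$, is finite. The number of exceedances of $a_{n}$ among $\floor{n/k}$ consecutive variables $|Z_{i}|$ has second moment at most
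$$n\Pr(|Z_{0}|>a_{n})+2n\sum_{i=1}^{\floor{n/k}}\Pr(|Z_{0}|>a_{n},\,|Z_{i}|>a_{n})\leq K.$$
For $n\geq k$ the set $\{1,\ldots,n\}$ is covered by $2k$ such blocks, and Minkowski's inequality applies.
\end{proof}

The next lemma is a variant of the dyadic martingale decomposition of Peligrad and Utev~\cite{PeUt05}. Here the decomposition starts at a block length $m$, leaves a gap in each conditioning, and stops at a block length $h$, where the remainder is estimated only in $L^{1}$. The last feature is what allows us to reach the critical rate.

\begin{lem}\label{l:max}
Let $\xi_{i}=f(Z_{i})$ with $f$ bounded and measurable, and put
$$\Delta_{t}(\ell)=\big\|\E(\xi_{\ell+1}+\cdots+\xi_{2\ell}\,|\,\cF_{0})\big\|_{t}.$$
For $s\in(1,2]$ and $m\leq h\leq N$ in $\cD$,
$$\E\max_{k\leq N}\bigg|\sum_{i=1}^{k}\xi_{i}\bigg|\leq K\Big(\frac{N}{m}\Big)^{1/s}\bigg\|\sum_{i=1}^{m}|\xi_{i}|\bigg\|_{s}+K\sum_{\substack{\ell\in\cD\\ m\leq\ell<h}}\Big(\frac{N}{\ell}\Big)^{1/s}\Delta_{s}(\ell)+\frac{N}{h}\Delta_{1}(h),$$
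where $K$ depends only on $s$.
\end{lem}

\begin{proof}
If $\|\zeta_{b}\|_{s}\leq\sigma$ for $b=1,\ldots,B$, then $\E\max_{b}|\zeta_{b}|\leq B^{1/s}\sigma$. If the $\zeta_{b}$ are also martingale differences, the inequalities of Doob and of von Bahr and Esseen~\cite{vBE} give
\begin{equation}\label{e:mart}
\E\max_{k\leq B}|\zeta_{1}+\cdots+\zeta_{k}|\leq\frac{s}{s-1}(2B)^{1/s}\sigma.
\end{equation}
For $\ell\in\cD$, $\ell\leq N$, define
$$U_{\ell,b}=\sum_{i=(b-1)\ell+1}^{b\ell}\xi_{i},\qquad Y_{\ell,b}=\E(U_{\ell,b}\,|\,\cF_{(b-2)\ell}),\qquad Y_{\ell}^{*}=\max_{k\leq N/\ell}\bigg|\sum_{b=1}^{k}Y_{\ell,b}\bigg|.$$
By stationarity $\|Y_{\ell,b}\|_{t}=\Delta_{t}(\ell)$. In particular $\E Y_{h}^{*}\leq(N/h)\Delta_{1}(h)$.

We have
$$U_{m,b}-Y_{m,b}=\big[U_{m,b}-\E(U_{m,b}\,|\,\cF_{(b-1)m})\big]+\big[\E(U_{m,b}\,|\,\cF_{(b-1)m})-Y_{m,b}\big],$$
and each bracket is a martingale difference sequence in $b$. We apply \eqref{e:mart} to both, and bound an incomplete block by the sum of the $|\xi_{i}|$ over the whole block. This yields
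$$\E\max_{k\leq N}\bigg|\sum_{i=1}^{k}\xi_{i}\bigg|\leq K\Big(\frac{N}{m}\Big)^{1/s}\bigg\|\sum_{i=1}^{m}|\xi_{i}|\bigg\|_{s}+\E Y_{m}^{*}.$$
Now let $m\leq\ell<h$ and $W_{b}=Y_{\ell,2b-1}+Y_{\ell,2b}$. Then $W_{b}$ is $\cF_{2\ell(b-1)}$--measurable and $\E(W_{b}\,|\,\cF_{2\ell(b-2)})=Y_{2\ell,b}$. Hence the variables $W_{b}-Y_{2\ell,b}$ are martingale differences with $L^{s}$ norm at most $4\Delta_{s}(\ell)$. Since
$$Y_{\ell}^{*}\leq Y_{2\ell}^{*}+\max_{k\leq N/(2\ell)}\bigg|\sum_{b=1}^{k}(W_{b}-Y_{2\ell,b})\bigg|+\max_{b\leq N/\ell}|Y_{\ell,b}|,$$
we get $\E Y_{\ell}^{*}\leq\E Y_{2\ell}^{*}+K(N/\ell)^{1/s}\Delta_{s}(\ell)$. Summation over $\ell$ finishes the proof.
\end{proof}

\begin{prop}\label{p:small}
Let $(Z_{i})$ be strictly stationary and satisfy \eqref{e:regvar} with $\alpha\in[1,2)$ and condition $E_{q}$ with $q>\alpha$. Suppose that either
\begin{itemize}
\item[(i)] $\alpha_{Z}(k)\leq\varepsilon_{k}$ for all $k$, where $(\varepsilon_{k})$ is a rate with $R_{q}(k,\varepsilon_{k})\to0$, or
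\item[(ii)] $q\geq2$ and $\rho_{Z}(k)\to0$.
\end{itemize}
Then for every $s\in(\alpha,q\wedge2)$ there is $K$ such that
\begin{equation}\label{e:L1}
\limsup_{n\to\infty}\E\Psi_{n}(u)\leq Ku^{1-\alpha/s}\qquad\textrm{for all } u\in(0,1].
\end{equation}
In particular, \eqref{e:vsv} holds.
\end{prop}

\begin{proof}
In this proof $m$ and $\ell$ range over $\cD$, and the constants do not depend on $n,u,m,\ell$. By \eqref{e:Potter} we can fix $\eta>0$ such that
\begin{equation}\label{e:Potter2}
a(x)\leq K(x/y)^{1/s+\eta}a(y),\qquad1\leq x\leq y.
\end{equation}
Fix $u$, let $n$ be large, and let $N$ be the element of $\cD$ in $[n,2n)$. Note that $a_{N}\leq Ka_{n}$.

\smallskip
\emph{Step 1. Decomposition into levels.} Let $I_{1}=[0,a_{1}]$ and $I_{m}=(a_{m/2},a_{m}]$ for $m\geq2$. Put
$$f_{m}(z)=z1_{\{|z|\in I_{m},\,|z|\leq ua_{n}\}},\qquad\xi_{i}^{(m)}=f_{m}(Z_{i})-\E f_{m}(Z_{i}).$$
For $m\geq2$ the function $f_{m}$ vanishes unless $a_{m/2}<ua_{n}$. Since $a(2u^{\alpha}n)>ua_{n}$ for large $n$, only the levels $m\leq m_{*}:=N\wedge4u^{\alpha}n$ contribute. Thus
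\begin{equation}\label{e:levels}
a_{n}\E\Psi_{n}(u)\leq\sum_{m\leq m_{*}}\E\max_{k\leq N}\bigg|\sum_{i=1}^{k}\xi_{i}^{(m)}\bigg|.
\end{equation}
For $m\geq2$ the sum $\sum_{i=1}^{m}|f_{m}(Z_{i})|$ is at most $a_{m}$ times the sum of two variables distributed as $T_{m/2}$. Therefore $E_{q}$ gives, for all $m$,
\begin{equation}\label{e:block}
|\xi_{i}^{(m)}|\leq2a_{m},\qquad\bigg\|\sum_{i=1}^{m}|\xi_{i}^{(m)}|\bigg\|_{q}\leq Ka_{m}.
\end{equation}
Put $\Sigma_{0}=\sum_{m\leq m_{*}}(N/m)^{1/s}a_{m}$. From \eqref{e:Potter2} with $y=4u^{\alpha}n$ we get $\Sigma_{0}\leq Ku^{-\alpha/s}a(4u^{\alpha}n)$, and so
\begin{equation}\label{e:S0}
\limsup_{n\to\infty}\Sigma_{0}/a_{n}\leq Ku^{1-\alpha/s}.
\end{equation}
It remains to show that the right-hand side of \eqref{e:levels} is at most $K\Sigma_{0}+o(a_{n})$. Write $\Delta_{t}^{(m)}(\ell)$ for the quantity in Lemma~\ref{l:max} that corresponds to $(\xi_{i}^{(m)})$.

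\smallskip
\emph{Step 2. Conditional expectations in case} (i). If $U$ is centered and $\cF^{k}$--measurable, and $1\leq t\leq t'\leq\infty$, then
$$\|\E(U\,|\,\cF_{0})\|_{t}\leq6\,\alpha_{Z}(k)^{1/t-1/t'}\|U\|_{t'}$$
(McLeish~\cite{McL}, Lemma 2.1). By \eqref{e:block}, a sum of $\ell\geq m$ consecutive variables $\xi_{i}^{(m)}$ is bounded by $2\ell a_{m}$ and has $L^{q}$ norm at most $K\ell a_{m}/m$. Taking $t'=\infty$ and $t'=q$ we obtain, for $t\in\{1,s\}$,
\begin{equation}\label{e:Delta}
\Delta_{t}^{(m)}(\ell)\leq K\ell\,\varepsilon_{\ell}^{1/t}a_{m}\min\big(1,\varepsilon_{\ell}^{-1/q}/m\big),\qquad m\leq\ell.
\end{equation}
Put $\tau_{\ell}=\ell/\varepsilon_{\ell}$ and $R(\ell)=R_{q}(\ell,\varepsilon_{\ell})$. By Lemma~\ref{l:G}(iii),
\begin{equation}\label{e:Deltasum}
\sum_{m\leq\ell}\Delta_{t}^{(m)}(\ell)\leq K\ell\,\varepsilon_{\ell}^{1/t}G(\ell,\varepsilon_{\ell}^{-1/q})=K\varepsilon_{\ell}^{1/t}R(\ell)\,a(\tau_{\ell}).
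\end{equation}

\smallskip
\emph{Step 3. Summation in case} (i). Let $h$ be the least element of $\cD$ with $\tau_{h}\geq N$. Then $h\leq N$, and $h\to\infty$ as $n\to\infty$. With $\delta=h/(2N)$ we have
\begin{equation}\label{e:h}
\varepsilon_{h}\leq2\delta\leq1\qquad\textrm{and}\qquad\delta<\varepsilon_{h/2},
\end{equation}
so that $h/N\to0$. Apply Lemma~\ref{l:max} to level $m$, with $h\vee m$ in place of $h$. This bounds \eqref{e:levels} by $K(\Sigma_{0}+\Sigma_{1}+\Sigma_{2}+\Sigma_{3})$, where
\begin{gather*}
\Sigma_{1}=\sum_{\ell<h}\Big(\frac{N}{\ell}\Big)^{1/s}\sum_{m\leq\ell}\Delta_{s}^{(m)}(\ell),\qquad\Sigma_{2}=\frac{N}{h}\sum_{m\leq h}\Delta_{1}^{(m)}(h),\\
\Sigma_{3}=\sum_{h<m\leq N}\frac{N}{m}\Delta_{1}^{(m)}(m).
\end{gather*}
For $\ell<h$ we have $\tau_{\ell}/N\leq\tau_{\ell}/\tau_{h/2}\leq2\ell/h\leq1$. Hence \eqref{e:Deltasum} and \eqref{e:Potter2} give
$$\Sigma_{1}\leq K\sum_{\ell<h}R(\ell)\Big(\frac{N}{\tau_{\ell}}\Big)^{1/s}a(\tau_{\ell})\leq Ka_{N}\sum_{\ell<h}R(\ell)\Big(\frac{\ell}{h}\Big)^{\eta}=o(a_{n}),$$
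because $R(\ell)\to0$, $h\to\infty$ and the weights are geometric.

By Lemma~\ref{l:G}(i) the function $\varepsilon\mapsto\varepsilon G(h,\varepsilon^{-1/q})$ is nondecreasing. Using \eqref{e:Deltasum}, \eqref{e:h} and Lemma~\ref{l:G}(i),(ii) we find
\begin{align*}
\Sigma_{2}&\leq KN\varepsilon_{h}G(h,\varepsilon_{h}^{-1/q})\leq KhG(h,(2\delta)^{-1/q})\leq K\frac{h}{2}G\Big(\frac{h}{2},\delta^{-1/q}\Big)\\
&=KR_{q}(h/2,\delta)\,a_{N}\leq KR(h/2)\,a_{N}=o(a_{n}).
\end{align*}
Finally, \eqref{e:Delta} gives $\Delta_{1}^{(m)}(m)\leq K\varepsilon_{m}^{1-1/q}a_{m}$, and $\varepsilon_{m}\leq h/N$ for $m>h$. By \eqref{e:Potter2}, and since $1<s<q$,
$$\Sigma_{3}\leq Ka_{N}\Big(\frac{h}{N}\Big)^{1-1/q}\sum_{m>h}\Big(\frac{N}{m}\Big)^{1-1/s}\leq Ka_{N}\Big(\frac{h}{N}\Big)^{1/s-1/q}=o(a_{n}).$$
Together with \eqref{e:S0} this proves \eqref{e:L1} in case (i).

\smallskip
\emph{Step 4. Case} (ii). We use the variance doubling argument of Ibragimov~\cite{Ib75}, but start it at block length $m$. Since $s<2$, there is a positive integer $g$ with $\lambda:=(2+2\rho_{Z}(g))^{1/2}\leq2^{1/s}$. Let $S_{k}=\sum_{i=1}^{k}\xi_{i}^{(m)}$. For $\ell\geq m$ write
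$$S_{2\ell}=\big[S_{\ell}+(S_{2\ell+gm}-S_{\ell+gm})\big]+(S_{\ell+gm}-S_{\ell})-(S_{2\ell+gm}-S_{2\ell}).$$
The two terms in square brackets have correlation at most $\rho_{Z}(g)$. Hence $\|S_{2\ell}\|_{2}\leq\lambda\|S_{\ell}\|_{2}+2g\|S_{m}\|_{2}$. Since $\lambda>1$, iteration and \eqref{e:block} yield
$$\Delta_{1}^{(m)}(\ell)\leq\Delta_{2}^{(m)}(\ell)\leq\|S_{\ell}\|_{2}\leq K(\ell/m)^{1/s}a_{m}.$$
Lemma~\ref{l:max}, with exponent $2$ and $h=N$, now gives
$$\E\max_{k\leq N}|S_{k}|\leq Ka_{m}\sum_{m\leq\ell\leq N}\Big(\frac{N}{\ell}\Big)^{1/2}\Big(\frac{\ell}{m}\Big)^{1/s}\leq K\Big(\frac{N}{m}\Big)^{1/s}a_{m}.$$
So \eqref{e:levels} is at most $K\Sigma_{0}$, and \eqref{e:L1} follows from \eqref{e:S0}.

In both cases \eqref{e:vsv} follows by Markov's inequality.
\end{proof}

\section{Sequences with bursts of moderate values}\label{S:bursts}

We now show that the rate condition in Proposition~\ref{p:small}(i) cannot be weakened. Superposing independent perturbations on widely separated time scales is a familiar way to build counterexamples to the central limit theorem, see Herrndorf~\cite{He83} and Bradley~\cite{Br97}. Here we have to prescribe the marginal law exactly and to control the exceedances of all levels at once.

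We say that $(Z_{i})$ is \emph{attracted to a nondegenerate law} if $B_{n}^{-1}\sum_{i=1}^{n}Z_{i}-B_{n}'$ has a nondegenerate limit in distribution for some constants $B_{n}\to\infty$ and $B_{n}'$. For a strongly mixing stationary sequence such a limit must be stable (Ibragimov and Linnik~\cite{IbLi}, Theorem 18.1.1).

Fix $F$ and a rate $(\varepsilon_{k})$. The conclusions of Propositions~\ref{p:counter} and~\ref{p:norate} below are invariant under a change of sign, so we assume in this section that $p>0$. Let
$$H(v)=\inf\{x\in\mathbb{R}:F((x,\infty))\leq v\},\qquad0<v<1.$$
This function is nonincreasing and maps the uniform law to $F$. Further, $H(v)>x$ if and only if $v<F((x,\infty))$, and $H(v)\sim p^{1/\alpha}a(1/v)$ as $v\downarrow0$.

The parameters of the construction are intervals $A_{j}=(w_{j},v_{j}]\subset(0,1)$ with $0<w_{j}\leq v_{j}/2$, and positive integers $\ell_{j}$, $n_{j}$, for $j\geq1$. Put $d_{j}=\ell_{j}/n_{j}$ and $A_{0}=[1/4,3/4]$, and let $\kappa_{j}$ be the average of $H$ over $A_{j}$. We require that
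\begin{gather}
v_{j}\to0,\qquad d_{j}\leq v_{j}/2,\qquad d_{j}\leq\varepsilon_{\ell_{j}}/4,\label{e:B1}\\
n_{j}w_{j}\to\infty,\qquad\ell_{j}\kappa_{j}/a(n_{j})\to2c\quad\textrm{for some } c\in(0,\infty).\label{e:B2}
\end{gather}
Then $d_{j}\to0$, $\kappa_{j}\to\infty$, $n_{j}\to\infty$ and, since $\alpha<2$, $n_{j}/a(n_{j})^{2}\to0$. Choosing a subsequence of the parameters inductively, we can and do assume that $v_{1}<1/4$, $H(v_{1})>0$ and
\begin{equation}\label{e:B3}
\begin{gathered}
v_{j+1}\leq w_{j},\qquad d_{j+1}\leq d_{j}/2,\qquad n_{j}d_{j+1}\to0,\\
h_{j}/\kappa_{j}\to0,\qquad n_{j}\lambda_{j}h_{j}^{2}/a(n_{j})^{2}\to0,
\end{gathered}
\end{equation}
where $h_{j}$ is the supremum of $|H|$ on $A_{0}\cup\cdots\cup A_{j-1}$ and $\lambda_{j}=\max(1,\ell_{1},\ldots,\ell_{j-1})$. In particular the intervals $A_{j}$, $j\geq0$, are disjoint.

Independently for all $j\geq1$ and $t\in\mathbb{Z}$, place a mark of type $j$ at $t$ with probability $1/n_{j}$. Such a mark \emph{covers} the sites $t,\ldots,t+\ell_{j}-1$. Let $J_{i}$ be the largest type of a mark that covers $i$, with $J_{i}=0$ if there is none. It is a.s.~finite since $\sum_{j}d_{j}<\infty$. Put $\pi_{j}=\Pr(J_{0}=j)$, so that $\pi_{j}\leq d_{j}$ for $j\geq1$. By \eqref{e:B1},
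$$g^{*}=2-\sum_{j\geq0}\frac{\pi_{j}}{|A_{j}|}1_{A_{j}}$$
is a probability density on $(0,1)$, bounded by $2$.

For $i\in\mathbb{Z}$ and $j\geq0$ take the following random variables, independent of each other and of the marks: $\chi_{i}$ uniform on $\{0,1\}$; $Y_{i}^{*}$ distributed as the image of $g^{*}$ under $H$; $Y_{j,i}$ distributed as the image under $H$ of the uniform law on $A_{j}$; and $J_{i}'$ distributed as $J_{0}$. Define
\begin{equation}\label{e:construction}
Z_{i}=(1-\chi_{i})Y_{i}^{*}+\chi_{i}Y_{J_{i},i},\qquad Z_{i}'=(1-\chi_{i})Y_{i}^{*}+\chi_{i}Y_{J_{i}',i}.
\end{equation}
By the choice of $g^{*}$ both sequences have marginal law $F$. The sequence $(Z_{i})$ is strictly stationary, and $(Z_{i}')$ is i.i.d.~and independent of the marks.

\begin{lem}\label{l:bursts}
Under \eqref{e:B1}--\eqref{e:B3}, the sequence $(Z_{i})$ in \eqref{e:construction} satisfies $\alpha_{Z}(k)\leq\varepsilon_{k}$ for all $k$, and
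\begin{equation}\label{e:sublimit}
V_{n_{j}}(1)\dto V(1)+c(\Pi-1)\qquad\textrm{as } j\to\infty,
\end{equation}
where $\Pi$ is Poisson with mean $1$ and independent of $V$. The sequence violates \eqref{e:vsv} and is not attracted to a nondegenerate law.
\end{lem}

\begin{proof}
Delete all marks at $t\leq0$ and recompute $(Z_{i})_{i\geq k}$. The result is independent of $\cF_{0}$. It differs from $(Z_{i})_{i\geq k}$ only if a deleted mark covers a site $i\geq k$. Hence $\alpha_{Z}(k)\leq2\sum_{j:\,\ell_{j}>k}d_{j}$. If $j_{0}$ is the first index in this sum, then $\alpha_{Z}(k)\leq4d_{j_{0}}\leq\varepsilon_{\ell_{j_{0}}}\leq\varepsilon_{k}$.

Now let $n=n_{j}$, $j\to\infty$, and let $\Pi_{j}$ be the number of marks of type $j$ in $\{1,\ldots,n\}$. We claim that
\begin{equation}\label{e:coupling}
\frac{1}{a_{n}}\sum_{i=1}^{n}(Z_{i}-Z_{i}')=c(\Pi_{j}-1)+o_{P}(1).
\end{equation}
The event $\Omega_{j}=\{J_{i}\vee J_{i}'\leq j\textrm{ for } i=1,\ldots,n\}$ has probability at least $1-4n_{j}d_{j+1}\to1$. On this event $Z_{i}-Z_{i}'=W_{i}-W_{i}'$, where
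$$W_{i}=\chi_{i}Y_{J_{i},i}1_{\{J_{i}\leq j\}},\qquad W_{i}'=\chi_{i}Y_{J_{i}',i}1_{\{J_{i}'\leq j\}}.$$
Given the marks, the differences $W_{i}-W_{i}'$ are independent with means $(\psi(J_{i})-\E\psi(J_{0}))/2$, where $\psi(l)=\kappa_{l}1_{\{l\leq j\}}$. By \eqref{e:B2}, $H(w_{j})=o(a_{n})$. So the expected conditional variance of their sum is at most
$$4n\E W_{1}^{2}\leq4nh_{j}^{2}+4\ell_{j}\kappa_{j}H(w_{j})=o(a_{n}^{2}).$$
For \eqref{e:coupling} it therefore suffices to show that
\begin{equation}\label{e:means}
\sum_{i=1}^{n}\big(\psi(J_{i})-\E\psi(J_{0})\big)=\ell_{j}\kappa_{j}(\Pi_{j}-1)+o_{P}(a_{n}).
\end{equation}

Let $\nu_{i}$ be the number of marks of type $j$ that cover $i$, and define $J_{i}^{-}$ like $J_{i}$ using only types less than $j$. Considering the cases $J_{i}<j$, $J_{i}=j$ and $J_{i}>j$, we see that $\psi(J_{i})=\kappa_{J_{i}^{-}}+\kappa_{j}\nu_{i}+e_{i}$ with
$$|e_{i}|\leq h_{j}1_{\{J_{i}\geq j\}}+\kappa_{j}(\nu_{i}-1)^{+}+\kappa_{j}1_{\{J_{i}>j\}}.$$
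Since $\E(\nu_{i}-1)^{+}\leq\E\nu_{i}(\nu_{i}-1)\leq d_{j}^{2}$, relations \eqref{e:B2} and \eqref{e:B3} give
$$n\E|e_{1}|\leq2h_{j}\ell_{j}+\kappa_{j}\ell_{j}d_{j}+2\kappa_{j}n_{j}d_{j+1}=o(a_{n}).$$
The variables $\kappa_{J_{i}^{-}}$ are $\lambda_{j}$--dependent and bounded by $h_{j}$, so their sum has variance at most $3n\lambda_{j}h_{j}^{2}=o(a_{n}^{2})$. Finally, $\E\sum_{i=1}^{n}\nu_{i}=\ell_{j}$. Only marks at fewer than $2\ell_{j}$ positions, next to $0$ and $n$, contribute to $\sum_{i=1}^{n}\nu_{i}-\ell_{j}\Pi_{j}$, each at most $\ell_{j}$ in absolute value. Thus
$$\kappa_{j}\E\bigg|\sum_{i=1}^{n}\nu_{i}-\ell_{j}\Pi_{j}\bigg|\leq2\kappa_{j}\ell_{j}d_{j}=o(a_{n}).$$
This proves \eqref{e:means} and \eqref{e:coupling}.

Since $\Pi_{j}\dto\Pi$ and $\Pi_{j}$ is independent of $(Z_{i}')$, the classical stable limit theorem for $(Z_{i}')$ gives \eqref{e:sublimit}. The limit has L\'{e}vy measure $\mu+\delta_{c}$ and is therefore not stable. By the convergence of types theorem and the result quoted from~\cite{IbLi}, $(Z_{i})$ is not attracted to a nondegenerate law.

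On $\Omega_{j}$, if $Z_{i}\neq Z_{i}'$ for some $1\leq i\leq n$, then both values are bounded in modulus by $h_{j}\vee H(w_{j})=o(a_{n})$. Hence, for each fixed $u$, \eqref{e:coupling} remains true when both sequences are truncated at $ua_{n}$. If $\Psi_{n}'$ denotes $\Psi_{n}$ for $(Z_{i}')$, we obtain
$$\Psi_{n}(u)+\Psi_{n}'(u)\geq c|\Pi_{j}-1|+o_{P}(1).$$
The i.i.d.~sequence $(Z_{i}')$ satisfies \eqref{e:vsv}, and $\Pr(\Pi_{j}=0)\to e^{-1}$. So $(Z_{i})$ does not satisfy \eqref{e:vsv}.
\end{proof}

We next bound the exceedance probabilities. Fix $x>0$ and let $\varphi=\Pr(|Z_{0}|>x)$. Given the marks, the events $\{|Z_{i}|>x\}$ are independent with probabilities $\theta(J_{i})$, where
$$\theta(j)=\tfrac{1}{2}\Pr(|Y_{0}^{*}|>x)+\tfrac{1}{2}\Pr(|Y_{j,0}|>x).$$
The density $g^{*}$ and the uniform density on $A_{0}$ are bounded by $2$. For $j\geq1$ the uniform density on $A_{j}$ is bounded by $2/v_{j}$, and $0<H\leq x$ on $A_{j}$ if $\varphi\leq w_{j}$. Therefore
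\begin{equation}\label{e:theta}
\theta(0)\leq2\varphi,\qquad\theta(j)\leq2\varphi+\min(1,\varphi/v_{j})1_{\{w_{j}<\varphi\}},\quad j\geq1.
\end{equation}
A sum of independent indicators with mean $\Lambda$ has $k$--th factorial moment at most $\Lambda^{k}$. By Jensen's inequality its $q$--th moment is thus at most $K(1+\Lambda)^{q}$ for every real $q\geq1$. Consequently $E_{q}$ holds as soon as
\begin{equation}\label{e:Lambda}
\sup_{n}\|\Lambda_{n}\|_{q}<\infty,\qquad\textrm{where }\ \Lambda_{n}=\sum_{i=1}^{n}\theta(J_{i})\ \textrm{ with } x=a_{n}.
\end{equation}

\begin{prop}\label{p:counter}
Let $F$ satisfy \eqref{e:regvar} with $\alpha\in[1,2)$, let $q>\alpha$, and let $(\varepsilon_{k})$ be a rate with $\limsup_{k}R_{q}(k,\varepsilon_{k})>0$. Then there is a strictly stationary sequence with marginal law $F$ and $\alpha_{Z}(k)\leq\varepsilon_{k}$ for all $k$, which satisfies $E_{q}$, violates \eqref{e:vsv} and is not attracted to a nondegenerate law. If $q\geq2$, it also satisfies
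\begin{equation}\label{e:pair}
\Pr(|Z_{0}|>x,\,|Z_{i}|>x)\leq K\Pr(|Z_{0}|>x)^{2}\qquad\textrm{for all } x>0,\ i\geq1,
\end{equation}
and hence condition $D'$.
\end{prop}

\begin{proof}
Take $k_{j}\to\infty$ along which $R_{q}(k_{j},\varepsilon_{k_{j}})$ is bounded away from zero, and put
$$v_{j}=\varepsilon_{k_{j}}^{1/q},\qquad w_{j}=1/k_{j},\qquad n_{j}=\lceil4k_{j}/\varepsilon_{k_{j}}\rceil.$$
Lemma~\ref{l:G}(iv) forces $k_{j}v_{j}\to\infty$, so $w_{j}\leq v_{j}/2$ for large $j$. Clearly $n_{j}w_{j}\to\infty$. With $y=1/v_{j}\leq k_{j}/2$ we have, for large $j$,
$$\kappa_{j}\asymp\frac{1}{v_{j}}\int_{w_{j}}^{v_{j}}a(1/v)\,\rmd v=y\int_{y}^{k_{j}}\frac{a(x)}{x^{2}}\,\rmd x\asymp G(k_{j},y).$$
In the last step we used that the remaining part $ya(k_{j})/k_{j}$ of $G(k_{j},y)$ is at most a constant times the contribution of $[k_{j}/2,k_{j}]$. Hence there is $c>0$ with $k_{j}\kappa_{j}\geq2c\,a(n_{j})$ for large $j$. Put
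$$\ell_{j}=\floor{2c\,a(n_{j})/\kappa_{j}}\leq k_{j}.$$
Since $\kappa_{j}\leq H(w_{j})=o(a(n_{j}))$, we have $\ell_{j}\to\infty$, and \eqref{e:B2} holds. Moreover
\begin{equation}\label{e:dv}
d_{j}\leq\varepsilon_{k_{j}}/4=v_{j}^{q}/4,
\end{equation}
which gives \eqref{e:B1}. Pass to a subsequence satisfying \eqref{e:B3} and define $(Z_{i})$ by \eqref{e:construction}. In view of Lemma~\ref{l:bursts}, only $E_{q}$ and \eqref{e:pair} remain to be checked.

Fix $x>0$ and let $j_{0}$ be the first index with $w_{j}<\varphi$. By \eqref{e:B3} and \eqref{e:dv},
$$\sum_{j\geq j_{0}}\pi_{j}\min(1,\varphi/v_{j})^{q}\leq d_{j_{0}}\frac{\varphi^{q}}{v_{j_{0}}^{q}}+2d_{j_{0}+1}\leq\varphi^{q}+v_{j_{0}+1}^{q}\leq\varphi^{q}+w_{j_{0}}^{q}\leq2\varphi^{q}.$$
So \eqref{e:theta} yields $\|\theta(J_{0})\|_{q}\leq4\varphi$. For $x=a_{n}$ we have $\varphi\leq1/n$, and \eqref{e:Lambda} follows. If $q\geq2$, the left-hand side of \eqref{e:pair} equals $\E\theta(J_{0})\theta(J_{i})\leq16\varphi^{2}$. The upper limit in \eqref{e:Dprime} is then at most $16x^{-2\alpha}/k$.
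\end{proof}

\begin{prop}\label{p:norate}
Let $F$ satisfy \eqref{e:regvar} with $\alpha\in[1,2)$, and let $(\varepsilon_{k})$ be any rate. Then there is a strictly stationary sequence with marginal law $F$ and $\alpha_{Z}(k)\leq\varepsilon_{k}$ for all $k$, which satisfies $E_{\alpha}$, violates \eqref{e:vsv} and is not attracted to a nondegenerate law.
\end{prop}

\begin{proof}
Take $\ell_{j}\to\infty$, and put $w_{j}=\ell_{j}^{\alpha}/n_{j}$ and $v_{j}=2w_{j}$. Choose $n_{j}$ so large that $v_{j}<1/j$, $d_{j}\leq\varepsilon_{\ell_{j}}/4$ and
$$1/2\leq\ell_{j}\,a(n_{j}/\ell_{j}^{\alpha})/a(n_{j})\leq2.$$
Then \eqref{e:B1} holds, $n_{j}w_{j}\to\infty$ and $\ell_{j}\kappa_{j}\asymp a(n_{j})$ for large $j$. Pass to a subsequence satisfying \eqref{e:B2} and \eqref{e:B3}, and apply Lemma~\ref{l:bursts}.

It remains to verify \eqref{e:Lambda} for $q=\alpha$. Let $Q_{j}$ be the number of marks of type $j$ that cover some site in $\{1,\ldots,n\}$. By \eqref{e:theta},
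$$\Lambda_{n}\leq2+\sum_{j:\,nw_{j}<1}(n\wedge\ell_{j})Q_{j}.$$
For the indices in this sum $n\leq n_{j}$, so $Q_{j}$ is binomial with mean at most $2(n\vee\ell_{j})/n_{j}\leq2$. Hence $\E Q_{j}^{\alpha}\leq\E Q_{j}^{2}\leq3\E Q_{j}$, and
$$\E\big[(n\wedge\ell_{j})Q_{j}\big]^{\alpha}\leq6n\ell_{j}^{\alpha}/n_{j}=6nw_{j}.$$
Since $w_{j+1}\leq w_{j}/2$, Minkowski's inequality gives $\|\Lambda_{n}\|_{\alpha}\leq K$.
\end{proof}

\section{Partial sums and maxima of mixing sequences}\label{S:main}

\begin{thm}\label{t:main}
Let $F$ satisfy \eqref{e:regvar} with $\alpha\in[1,2)$, and let $(\varepsilon_{k})$ be a rate. Denote by $\mathcal{C}$ the class of all strictly stationary sequences with marginal law $F$ that satisfy condition $D'$ and $\alpha_{Z}(k)\leq\varepsilon_{k}$ for all $k$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $R_{2}(k,\varepsilon_{k})\to0$ as $k\to\infty$.
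\item[(b)] Every sequence in $\mathcal{C}$ satisfies the small values condition \eqref{e:vsv}.
\item[(c)] For every sequence in $\mathcal{C}$, $(V_{n},M_{n})\dto(V,M^{+})$ in $D([0,1],\mathbb{R}^{2})$ with the $J_{1}$ topology, where $V$ and $M^{+}$ are given by \eqref{e:limit}.
\item[(d)] Every sequence in $\mathcal{C}$ is attracted to a nondegenerate law.
\end{itemize}
If $L$ has a finite positive limit, they are also equivalent to \eqref{e:explicit}.
\end{thm}

\begin{proof}
Lemma~\ref{l:E2} and Proposition~\ref{p:small}(i) show that (a) implies (b). Clearly (c) implies (d), and (d) implies (a) by Proposition~\ref{p:counter} with $q=2$. The last assertion is contained in Lemma~\ref{l:explicit}.

The implication from (b) to (c) is the standard point process argument of Durrett and Resnick~\cite{DuRe78}. Under \eqref{e:regvar}, strong mixing and $D'$,
$$\sum_{i=1}^{n}\delta_{(i/n,\,Z_{i}/a_{n})}\dto\mathcal{N}$$
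in the space of point measures on $[0,1]\times(\overline{\mathbb{R}}\setminus\{0\})$, see Tyran-Kami\'{n}ska~\cite{Ty10}, Corollary 1.2 and Theorem 4.6, and Krizmani\'{c}~\cite{Kr22}, Section 3. Fix $u\in(0,1)$. Almost surely $\mathcal{N}$ has finitely many points with $|x_{i}|\geq u$, they occur at distinct times in $(0,1)$, and none has $|x_{i}|=u$. So the map that sends a point measure to the function
$$t\mapsto\bigg(\sum_{t_{i}\leq t}x_{i}1_{\{|x_{i}|>u\}},\ \bigvee_{t_{i}\leq t}x_{i}1_{\{x_{i}>u\}}\bigg),$$
with $\bigvee\emptyset=0$, is a.s.~$J_{1}$ continuous at $\mathcal{N}$. In addition,
$$\frac{\floor{nt}}{a_{n}}\E Z_{1}1_{\{ua_{n}<|Z_{1}|\leq a_{n}\}}\to t\int_{u<|x|\leq1}x\,\mu(\rmd x)$$
uniformly in $t$. Applying the map and subtracting this centering from the first coordinate, we obtain processes $L_{n}^{(u)}\dto L^{(u)}$ in the $J_{1}$ topology. By \eqref{e:limit}, $L^{(u)}\to(V,M^{+})$ a.s.~uniformly as $u\downarrow0$. The uniform distance between $L_{n}^{(u)}$ and $(V_{n},M_{n})$ is at most $\Psi_{n}(u)+u+|Z_{1}|/a_{n}$. Hence \eqref{e:vsv} and Theorem 3.5 in Resnick~\cite{Re07} give \eqref{e:FLT}.
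\end{proof}

\begin{rem}
If $R_{2}(k,\varepsilon_{k})$ is merely bounded, Step 3 in the proof of Proposition~\ref{p:small} still gives $\E\Psi_{n}(1)=O(1)$. The sum of the values larger than $a_{n}$ in modulus is $O_{P}(a_{n})$, so $(V_{n}(1))$ is tight. Thus, for $L$ with a finite positive limit and $\alpha>1$, the rate $\varepsilon_{k}=k^{-2(\alpha-1)}$ keeps the centered sums of order at most $a_{n}$, but allows the nonstable limit points in \eqref{e:sublimit}.
\end{rem}

\begin{thm}\label{t:rho}
Let $(Z_{i})$ be a strictly stationary sequence that satisfies \eqref{e:regvar} with $\alpha\in[1,2)$, condition $D'$ and $\rho_{Z}(k)\to0$. Then \eqref{e:vsv} and \eqref{e:FLT} hold.
\end{thm}

\begin{proof}
Lemma~\ref{l:E2} and Proposition~\ref{p:small}(ii) give \eqref{e:vsv}. Since $\alpha_{Z}(k)\leq\rho_{Z}(k)$, the sequence is strongly mixing, and the point process argument in the preceding proof gives \eqref{e:FLT}.
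\end{proof}

\begin{thm}\label{t:cluster}
Let $F$ satisfy \eqref{e:regvar} with $\alpha\in[1,2)$, let $q\in[\alpha,\infty)$, and let $(\varepsilon_{k})$ be a rate. Condition \eqref{e:vsv} holds for every strictly stationary sequence with marginal law $F$ that satisfies $E_{q}$ and $\alpha_{Z}(k)\leq\varepsilon_{k}$ for all $k$, if and only if
$$q>\alpha\qquad\textrm{and}\qquad\lim_{k\to\infty}R_{q}(k,\varepsilon_{k})=0.$$
If $q>\alpha$ and $L$ has a finite positive limit, the second condition means that $\varepsilon_{k}=o(k^{-(\alpha-1)q/(q-1)})$ for $\alpha>1$, and $\varepsilon_{k}=o((\log k)^{-q/(q-1)})$ for $\alpha=1$.
\end{thm}

\begin{proof}
Combine Propositions~\ref{p:small}(i), \ref{p:counter} and~\ref{p:norate} with Lemma~\ref{l:explicit}.
\end{proof}

\begin{rem}
Condition $E_{q}$ does not exclude clusters of extremes. Since $\Pr(|Z_{0}|>a_{n},|Z_{i}|>a_{n})\leq n^{-2}+\alpha_{Z}(i)$, condition $E_{2}$ holds whenever there are integers $r_{n}\leq n$ with
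$$n\sum_{i=1}^{r_{n}}\Pr(|Z_{0}|>a_{n},\,|Z_{i}|>a_{n})+n\sum_{i=r_{n}+1}^{n}\alpha_{Z}(i)=O(1).$$
Under geometric mixing the second term is bounded if $r_{n}$ is a large multiple of $\log n$, and the rate condition is automatic. A bound on the first term alone then implies \eqref{e:vsv}. This gives a way to verify condition (3.2) of Davis and Hsing~\cite{DaHs95} and Condition 3.3 of Basrak et al.~\cite{BKS} from bivariate exceedance probabilities.
\end{rem}

\section{Moving average processes with random coefficients}\label{S:MA}

In this section we assume that
\begin{equation}\label{e:center}
\E Z_{1}=0\quad\textrm{if } \alpha\in(1,2),\qquad Z_{1}\textrm{ is symmetric}\quad\textrm{if } \alpha=1.
\end{equation}
By symmetry or Karamata's theorem, $nb_{n}/a_{n}\to b$, where $b=0$ for $\alpha=1$ and $b=(p-r)\alpha/(1-\alpha)$ for $\alpha>1$. Let $(C_{j})_{j\geq0}$ be random variables, independent of $(Z_{i})$, such that almost surely
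\begin{equation}\label{e:coef}
\sum_{j=0}^{\infty}|C_{j}|^{\delta}<\infty,\qquad C:=\sum_{j=0}^{\infty}C_{j}\neq0,\qquad0\leq\frac{1}{C}\sum_{j=0}^{k}C_{j}\leq1\quad\textrm{for all } k\geq0,
\end{equation}
for some $\delta\in(0,1]$ with $\delta<\alpha$. Put $C_{\pm}=\max_{j}C_{j}^{\pm}$, $X_{i}=\sum_{j\geq0}C_{j}Z_{i-j}$ and
\begin{align*}
L_{n}^{X}(t)&=\bigg(\frac{1}{a_{n}}\sum_{i=1}^{\floor{nt}}X_{i},\ \frac{1}{a_{n}}\bigvee_{i=1}^{\floor{nt}\vee1}X_{i}\bigg),\\
L^{X}(t)&=\big(C(V(t)+bt),\ C_{+}M^{+}(t)\vee C_{-}M^{-}(t)\big),
\end{align*}
where in the last line the coefficients are independent of $\mathcal{N}$. The weak $M_{2}$ topology on $D([0,1],\mathbb{R}^{2})$ is the topology in which the completed graph of each coordinate converges in the Hausdorff metric.

We use Theorem 5.1 of Krizmani\'{c}~\cite{Kr22}, and only for deterministic coefficients. In that case, and with moment exponent $1$, it states the following. Suppose that $(Z_{i})$ is strictly stationary and strongly mixing, and that \eqref{e:regvar}, $D'$, \eqref{e:center} and \eqref{e:coef} hold. Suppose also that \eqref{e:vsv} holds and
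\begin{equation}\label{e:TK}
\limsup_{n\to\infty}\,\sup_{j\geq0}\,\E\max_{1\leq k\leq n}\bigg|\frac{1}{a_{n}}\sum_{i=1}^{k}Z_{i-j}1_{\{|Z_{i-j}|\leq a_{n}\}}\bigg|<\infty.
\end{equation}
Then $L_{n}^{X}\dto L^{X}$ in the weak $M_{2}$ topology. Since Proposition~\ref{p:small} is an $L^{1}$ estimate, it supplies both \eqref{e:vsv} and \eqref{e:TK}.

\begin{thm}\label{t:MA}
Let $(Z_{i})$ be a strictly stationary sequence that satisfies \eqref{e:regvar} with $\alpha\in[1,2)$, condition $D'$ and \eqref{e:center}. Suppose that either $\alpha_{Z}(k)\leq\varepsilon_{k}$ for a rate satisfying \eqref{e:R2}, or $\rho_{Z}(k)\to0$. Let $(C_{j})$ be independent of $(Z_{i})$ and satisfy \eqref{e:coef} almost surely. Then
$$L_{n}^{X}\dto L^{X}\qquad\textrm{as } n\to\infty,$$
in $D([0,1],\mathbb{R}^{2})$ with the weak $M_{2}$ topology.
\end{thm}

\begin{proof}
Since $\E|Z_{1}|^{\delta}<\infty$, conditioning on $(C_{j})$ shows that $\sum_{j}|C_{j}Z_{i-j}|^{\delta}<\infty$ a.s., so $X_{i}$ is well defined. Lemma~\ref{l:E2} and Proposition~\ref{p:small} give \eqref{e:vsv} and \eqref{e:L1}. By stationarity the expectation in \eqref{e:TK} does not depend on $j$. It is at most $\E\Psi_{n}(1)+n|b_{n}|/a_{n}$, which is bounded.

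The quoted theorem therefore applies to almost every realization of the coefficients. By independence, for every bounded function $\Phi$ that is continuous in the weak $M_{2}$ topology,
$$\E\big[\Phi(L_{n}^{X})\,\big|\,(C_{j})\big]\to\E\big[\Phi(L^{X})\,\big|\,(C_{j})\big]\qquad\textrm{a.s.}$$
The dominated convergence theorem completes the proof.
\end{proof}

\begin{rem}
Condition \eqref{e:R2} cannot be weakened in Theorem~\ref{t:MA}. For a finite order moving average with deterministic coefficients, $\sum_{i=1}^{n}X_{i}-C\sum_{i=1}^{n}Z_{i}$ is bounded in probability. If \eqref{e:R2} fails and the innovations are those of Proposition~\ref{p:counter} with $q=2$, then no such moving average with $C\neq0$ is attracted to a nondegenerate law.
\end{rem}

\end{document}
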